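# A SHORT PROOF OF BATHER'S THEOREM ON RANDOMISED ALLOCATION

Claude

*Autonomous unpublished manuscript*

Bather's rule for Bernoulli bandits adds a positive, unbounded random perturbation to each observed proportion of successes, on a scale that tends to zero with the sample size. This note proves its asymptotic optimality, Theorem 1 of Bather (1985), under the original hypotheses. The only result quoted is the strong law of large numbers for Bernoulli trials. The rest is a count along one sample path, with no conditional probabilities or martingales.

## 1. Introduction

**1.1. The allocation rule.** There are $k\geqslant 2$ treatments. Treatment $j$ has its own sequence of independent Bernoulli trials, with unknown success probability $p_j$, and its $n$th use reveals the $n$th result in that sequence. Among the first $t$ allocations, let $n_j=n_j(t)$ count the uses of treatment $j$ and let $r_j=r_j(t)$ count its successes. At a horizon $T$, we write $N_j=n_j(T)$, $R_j=r_j(T)$ and $R=\sum R_j$.

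Take constants $\lambda(n)>0$ with $\lambda(n)\to0$, and i.i.d. random variables $X_j(t)$, $1\leqslant j\leqslant k$, $t\geqslant k$, independent of the trials. Their distribution function is required only to satisfy $F(0)=0$ and $F(x)<1$ for every $x$. The first $k$ trials use each treatment once. For $t\geqslant k$, trial $t+1$ goes to the treatment $I(t)$ with the largest index

$$Q_j(t)=\frac{r_j}{n_j}+\lambda(n_j)X_j(t),\tag{1.1}$$

a tie being settled in favour of the smallest $j$.

THEOREM 1 (Bather). *Under these assumptions, let $p_i=\max(p_1,\ldots,p_k)$. Almost surely, as $T\to\infty$,*

(a) *$N_j\to\infty$ and $R_j/N_j\to p_j$ for every $j$;*

(b) *$N_j/T\to0$ whenever $p_j<p_i$, and $R/T\to p_i$.*

*In particular, $N_i/T\to1$ almost surely if $i$ is the only best treatment.*

**1.2. Earlier work.** Robbins (1952) introduced the requirement $R/T\to\max p_j$, called *asymptotic optimality*, and met it by reserving a sparse set of trials for each treatment. Theorem 1 comes from Bather (1980), and Glazebrook (1980) extended it to perturbed dynamic allocation indices.

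Bather's is the only earlier proof of the full theorem known to me. I have not seen the full 1980 text, and rely on the version he gives for a one-armed problem in the proof of Lemma 3(b) of Bather (1985). It has four stages:

1. A lower bound on the conditional probability $\pi_j(t)$ of using treatment $j$ next gives infinite sampling.
2. The strong law gives convergence of the observed proportions.
3. It follows that $\pi_i(t)\to1$ for the best treatment.
4. A martingale converts this limit into a limit for $N_i/T$.

May, Korda, Lee and Leslie (2012) also work through conditional probabilities in their convergence proofs for Thompson sampling and an optimistic variant. Kim and Tewari (2019) bound the expected loss for indices like (1.1), with $\lambda(n)=n^{-1/2}$ and both upper and lower bounds on the tails of the perturbations. Theorem 1 allows any rate of decay of $\lambda$ and assumes no moments of $F$.

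Two ideas used below are borrowed. Cowan and Katehakis (2015) argue along sample paths from the strong law alone, for the non-randomised index $r_j/n_j+g(t)/n_j$ with $g(t)\uparrow\infty$. Comparing the selected index with the true mean of the selected treatment, and counting each sample size once, is familiar from the analysis of upper confidence bounds: see Auer, Cesa-Bianchi and Fischer (2002) and Russo and Van Roy (2014).

The observation made here is that, for (1.1), the selected index exceeds the true mean by a fixed margin only on a set of times of density zero. This can be shown *before* we know that every treatment is used infinitely often, and both parts of the theorem follow from it.

## 2. Asymptotic optimality

**2.1. Choice of a sample path.** For a set $A$ of positive integers, define the upper density

$$d(A)=\limsup_{T\to\infty}\frac{|A\cap[1,T]|}{T}.$$

It is monotone, finitely subadditive and unaffected by finite changes in $A$. Let $a_j(n)$ be the proportion of successes in the first $n$ terms of sequence $j$, so that $r_j/n_j=a_j(n_j)$. For each positive integer $m$, put $A_j(m)=\{t\geqslant k: X_j(t)>m\}$.

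The strong law says that the proportion of successes in independent trials with a common success probability converges almost surely to that probability. Apply it to the $k$ sequences of results and, for each of the countably many pairs $(j,m)$, to the events $X_j(t)>m$, $t\geqslant k$. None of these sequences involves the allocation rule. The latter applications give $d(A_j(m))=1-F(m)$. Thus, with probability 1, for every $j$,

$$a_j(n)\to p_j\quad\text{as } n\to\infty,\tag{2.1}$$

$$d(A_j(m))>0\ \text{ for all } m,\qquad d(A_j(m))\to0\ \text{ as } m\to\infty.\tag{2.2}$$

Fix a sample path on which (2.1) and (2.2) hold and all $X_j(t)\geqslant0$. Everything that follows in this section is deterministic.

**2.2. The exceptional trials.** We consider the times at which the winning index overstates the success probability of the winner.

LEMMA 1. *For any $\varepsilon>0$, the set*

$$B=\{t\geqslant k:\ Q_{I(t)}(t)>p_{I(t)}+\varepsilon\}$$

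*has $d(B)=0$.*

*Proof.* Fix $m$. By (2.1) and $\lambda(n)\to0$, only finitely many pairs $(j,n)$ satisfy

$$a_j(n)+\lambda(n)\,m>p_j+\varepsilon.$$

If $t\in B$ and $X_{I(t)}(t)\leqslant m$, then $(I(t),n_{I(t)}(t))$ is one of these pairs. No pair can arise at two different times, because using a treatment increases its sample size. Hence all but finitely many members of $B$ lie in $\bigcup_j A_j(m)$, and $d(B)\leqslant\sum_j d(A_j(m))$. Now let $m\to\infty$. ∎

*Proof of Theorem 1.* Choose $\varepsilon>0$ so that $p_j+2\varepsilon\leqslant p_i$ whenever $p_j<p_i$, and let $B$ be as in the lemma.

(a) Suppose that some $n_j(t)$ is eventually equal to a constant $n$, and take an integer $m\geqslant(1+\varepsilon)/\lambda(n)$. Every large $t\in A_j(m)$ then lies in $B$, since

$$Q_{I(t)}(t)\geqslant Q_j(t)>\lambda(n)\,m\geqslant1+\varepsilon\geqslant p_{I(t)}+\varepsilon.$$

This is impossible, because $d(A_j(m))>0=d(B)$. So $N_j\to\infty$, and (2.1) gives $R_j/N_j\to p_j$.

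(b) Let $p_j<p_i$. By (a), every large $t$ with $I(t)=j$ lies in $B$, since

$$Q_{I(t)}(t)\geqslant Q_i(t)\geqslant r_i/n_i>p_i-\varepsilon\geqslant p_j+\varepsilon.$$

Hence $N_j/T\to0$. Finally,

$$\frac RT-p_i=\sum_{j=1}^k\frac{N_j}{T}\left(\frac{R_j}{N_j}-p_i\right)\to0,$$

because in each term both factors are bounded and at least one tends to zero. ∎

## 3. General remarks

**3.1. Comparison of the proofs.** Of the four stages in Section 1.2, only the appeal to the strong law remains. The other three each concern conditional probabilities in the adaptive process. They are replaced by the count in Lemma 1 and two inclusions in the same set $B$. We never have to make one perturbation large while the others stay small, so their joint distribution plays no part.

No proof can avoid establishing or quoting the strong law for Bernoulli trials. Indeed, part (a) implies it, since $N_j$ passes through every positive integer.

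**3.2. Other perturbations.** Section 2.2 used the probability model only through (2.1), (2.2) and the sign of the perturbations. We have therefore also proved the following.

COROLLARY. *Let $\lambda(n)>0$ and $\lambda(n)\to0$. For any sequences of successes and failures satisfying (2.1), and any numbers $X_j(t)\geqslant0$ satisfying (2.2), the rule (1.1) has properties* (a) *and* (b), *however ties are settled.*

For instance, a single fresh draw from $F$ at each stage may be shared by all the treatments. Sharing of this kind is used in the randomised confidence bounds of Vaswani, Mehrabian, Durand and Kveton (2019).

Randomisation can even be dropped. Let $2^{\nu(t)}$ be the highest power of 2 dividing $t$, and put $X_j(t)=1+\nu(t)$ for every $j$. Then $d(A_j(m))=2^{-m}$, so the rule is asymptotically optimal for Bernoulli trials. Here each allocation is determined by the past and, by (a), $\pi_i(t)=0$ infinitely often. The limit $\pi_i(t)\to1$, on which the martingale argument rests, is thus false in this example, while Section 2.2 applies unchanged.
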